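\documentclass[final,leqno]{siamltex}
\usepackage{algorithm,algorithmic}
\usepackage{amsmath,amssymb}

\def\m{{\mathbf m}}
\def\e{{\mathbf e}}
\def\Expect{\mathbb{E}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\M{{\cal M}}
\def\B{{\cal B}}
\def\E{{\cal E}}
\def\LL{{\cal L}}
\def\V{{\cal V}}
\def\ii{{\mathrm i}}
\def\eps{\varepsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tone}{T1}
\DeclareMathOperator{\Ttwo}{T2}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\begin{document}

\title{A Minimax Optimality Theorem for Magnetic Resonance Fingerprinting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Motivated by the compressed sensing framework of Davies, Puy, Vandergheynst and Wiaux, we determine how accurately an experiment governed by the Bloch equations can map $\Tone$, $\Ttwo$ and off-resonance, and we prove that Magnetic Resonance Fingerprinting (MRF) attains this limit up to a constant factor. Suppose that each voxel is a mixture of at most $K\le\infty$ tissues, and that $L$ read outs are taken with $p$-fold undersampling and noise level $\sigma$. The minimax Wasserstein error, over all adaptive pulse sequences, $k$-space trajectories and estimators, is of order $\eps^{1/(2K-1)}/\min\{K,\log(1/\eps)\}$, where $\eps=\sigma\sqrt{p/L}$. Gaussian flip angles with random EPI sampling achieve it beyond a minimum scan time which, for fixed $K$, is of the order of one relaxation time plus $p\log p$ repetition times. The constants in the rate do not depend on $K$, $p$, the repetition time or the image size, and no identifiability, flatness or separation is assumed. We also show that, for every isotropic sampling law and every union of subspaces image model, the restricted isometry constant of MRF is comparable to that of a single conventional image.
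\end{abstract}

\section{Introduction}

Magnetic Resonance Fingerprinting \cite{Ma} estimates tissue parameters from heavily undersampled responses to an irregular train of pulses. Davies, Puy, Vandergheynst and Wiaux \cite{DPVW} gave it a compressed sensing formulation, with Gaussian flip angles and randomly shifted echo-planar (EPI) sampling. Their guarantee rests on two hypotheses about the excitation: the response must determine the parameters, and differences of responses must be flat in time. Neither was proved for the Bloch equations. Their paper closes by asking how the excitation should be optimized, and how partial volumes, spatial structure and variable density sampling can be brought into the theory. Behind these questions is a more basic one. How much can any scan reveal about the tissue, and how close does fingerprinting come?

We answer this up to constant factors. We let each voxel contain an unknown distribution of relaxation rates and off-resonance frequencies, and we compare MRF with all acquisitions that use the same number of samples, including adaptive ones. The acquisition of \cite{DPVW}, without modification, attains the minimax rate. It does so for pure voxels, for mixtures of any number of tissues and for continuous spectra, with a single constant.

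The main step is a lower bound on the response to random pulses. We isolate the part of the response that is cubic in the flip angles, which is carried by stimulated echoes. An algebraic identity shows that this part contains every moment of the tissue distribution, at a cost only exponential in the degree. In the other direction, dissipation makes the response to any pulse sequence analytic in a fixed complex domain, so an exponential cost is unavoidable. The same analyticity reduces the subsampling problem for MRF to the one for a static image.

We set up the physical model and review earlier work in \S\ref{sec:principles}, and describe the MRF acquisition and the estimator in \S\ref{sec:mrf}. The results are stated in \S\ref{sec:main} and applied to three sampling schemes in \S\ref{sec:examples}. Section~\ref{sec:conclusions} lists what remains open. The proofs are in the appendices.

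\section{Quantitative MRI Principles}\label{sec:principles}

\subsection{Bloch Equations}

A tissue has rates $R_1=1/\Tone$ and $R_2=1/\Ttwo$ and an off-resonance frequency $\omega=2\pi\,\delta f$. We assume that $(R_1,R_2,\omega)$ lies in a fixed compact box $\Theta$ with nonempty interior, on which $R_1,R_2>0$. We write $\theta$ for the affine coordinates in which $\Theta=[-1,1]^3$. In the rotating frame, the magnetization per unit density satisfies
\begin{equation}\label{eq:bloch}
\frac{d\m}{dt}=\bigl(\Omega(t)+\Lambda(\theta)\bigr)\m+R_1\e_z,\qquad
\Lambda=\begin{pmatrix}-R_2&-\omega&0\\ \omega&-R_2&0\\0&0&-R_1\end{pmatrix}.
\end{equation}
The real skew-symmetric matrix $\Omega(t)$ represents the applied RF and gradient fields, and instantaneous rotations are allowed. The initial state is a unit vector that does not depend on $\theta$. We denote by $\B$ the set of all \emph{responses} $\theta\mapsto m^x(t)+\ii m^y(t)$, over all fields and all times $t\ge0$.

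\subsection{Partial Volumes}

The content of a voxel is a non-negative measure on $\Theta$, whose mass is the proton density. We write $\mu(f)=\int f\,d\mu$, so that the voxel emits the signal $\mu(b)$ with $b\in\B$. For $K\in\{1,2,\ldots\}$ let $\M_K$ be the set of non-negative measures of mass at most one with at most $K$ atoms and no other mass. Let $\M_\infty$ contain all non-negative measures of mass at most one. Apart from the normalization, $\M_1$ is the model of \cite{DPVW}.

Errors are measured by the bounded Lipschitz distance
\begin{equation}
d(\mu,\mu')=\sup\{\mu(f)-\mu'(f):\ f\mbox{ real},\ |f|\le1,\ \mathrm{Lip}(f)\le1\}.
\end{equation}
For equal masses this is equivalent to the Wasserstein distance $W_1$. For pure voxels $\rho\delta_\theta$ and $\rho'\delta_{\theta'}$ it is equivalent to $|\rho-\rho'|+\min\{\rho,\rho'\}|\theta-\theta'|$.

An \emph{image} is a vector $\mu=(\mu_1,\ldots,\mu_N)$ of measures. Each continuous $f$ then gives an ordinary image $\mu(f)\in\C^N$, which we call a \emph{contrast} of $\mu$.

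\subsection{Spatial Encoding}

The following class contains every single-coil acquisition based on \eqref{eq:bloch}, with any pulses, timings and $k$-space trajectory.

\begin{Definition}
An acquisition is \emph{admissible} if each of its samples has the form
\begin{equation}
y=N^{-1/2}\sum_{i=1}^N u_i\,\mu_i(b^{(i)})+n,\qquad |u_i|\le1,\quad b^{(i)}\in\B .
\end{equation}
The $u_i$ and $b^{(i)}$ may depend on the earlier samples and on independent randomness. The noise terms are independent circular complex Gaussians with $\Expect|n|^2=\sigma^2$.
\end{Definition}

The \emph{risk} of an estimator $\tilde\mu$ is
\begin{equation}
{\cal R}_K(\tilde\mu)=\sup_{\mu\in(\M_K)^N}\ \Expect\,\frac1N\sum_{i=1}^N d(\tilde\mu_i,\mu_i).
\end{equation}

\subsection{Earlier Guarantees}

Theorem 1 of \cite{DPVW} gives a restricted isometry property (RIP) for pure voxels. It assumes flatness, and at best needs $L\gtrsim p^2\log N$ pulses at $p$-fold undersampling. Dong, Hinterm\"uller and Papafitsoros \cite{Dong} prove stability of the single-tissue Bloch map from the full magnetization trajectory, under a non-degeneracy assumption. Kaltenbacher \cite{Kalt} obtains uniqueness by perturbing elementary pulse sequences. Stolk and Sbrizzi \cite{Stolk} model the undersampling error of the matched filter. Pulse sequences have been optimized and compared numerically through the Cram\'er--Rao bound \cite{Zhao,Leitao}.

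For partial volumes, Tang et al.\ \cite{Tang} use reweighted sparse recovery. The closest guarantee is that of Golbabaee and Poon \cite{GP}. It starts from an already reconstructed image sequence and requires a non-degenerate dual certificate, which is checked numerically and fails for nearby tissues. Chen \cite{Chen} studies qualitative observability of Bloch ensembles without relaxation. We know of no earlier proof of the hypotheses of \cite{DPVW}, and of no earlier minimax theorem for MRF.

Several of our tools have a history. Noise excitation and its Wiener kernels are the subject of stochastic NMR \cite{Ernst,Blumich}. The exponent $1/(2K-1)$ is that of finite mixtures in statistics \cite{HK,WY}, and our use of interpolation follows the moment comparisons of Wu and Yang \cite{WY}. Logarithmic resolution is familiar from Laplace inversion \cite{BBP}. Positivity is known to replace separation in super-resolution \cite{SRR}. Our expansion of the responses is a sequence-independent form of the low rank compression used in practice \cite{McG}.

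\section{Magnetic Resonance Fingerprinting}\label{sec:mrf}

\subsection{Pulse excitation}

We use the inversion recovery balanced sequence of \cite{DPVW}, with repetition time $\Delta$ and echo time $\Delta/2$. With $R_x(\alpha)$ the rotation about the $x$ axis, the state and the $l$th response are
\begin{equation}\label{eq:dyn}
\begin{split}
\m_l&=R_x(\alpha_l)\bigl(e^{\Delta\Lambda}\m_{l-1}+(1-e^{-R_1\Delta})\e_z\bigr),\qquad \m_0=-\e_z,\\
b_l&=e^{(-R_2+\ii\omega)\Delta/2}\,(m_l^x+\ii m_l^y),\qquad l=1,\ldots,L.
\end{split}
\end{equation}
The flip angles $\alpha_l$ are independent ${\cal N}(0,\kappa\Delta)$ variables, for a fixed $\kappa>0$. The simulations of \cite{DPVW} have $\kappa\approx3\,\mathrm{s}^{-1}$. We allow any $\Delta\in(0,\Delta_0]$, where
\begin{equation}\label{eq:nyq}
\Delta_0\,(\max_\Theta\omega-\min_\Theta\omega)<2\pi .
\end{equation}
This restriction is natural, since frequencies $2\pi/\Delta$ apart have the same responses up to sign.

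Throughout, $C$, $c$ and $\vartheta\le1$ denote positive constants that depend only on the physical box, $\kappa$ and $\Delta_0$. They may change from line to line. In particular they do not depend on $K$, $L$, $N$, $p$, $\sigma$ or $\Delta$.

\subsection{$k$-space sampling}

Let $F$ be the unitary two-dimensional DFT, and let $p$ divide $\sqrt N$. For $\zeta\in\{0,\ldots,p-1\}$, let $P(\zeta)$ select the $M=N/p$ frequencies with $k_y\equiv\zeta \pmod p$. \emph{Random EPI} \cite{DPVW} observes
\begin{equation}\label{eq:epi}
Y_l=P(\zeta_l)F\mu(b_l)+n_l,\qquad l=1,\ldots,L,
\end{equation}
with uniform shifts $\zeta_l$ that are independent of each other and of the flip angles. This is an admissible acquisition with $ML$ samples.

\subsection{Least squares reconstruction}

For $k\in\{0,1,\ldots\}^3$ let $T_k$ be the tensor product Chebyshev polynomial on $\Theta$, and let $|k|=k_1+k_2+k_3$. With a constant $\beta>1$ fixed in appendix~\ref{app:analytic}, we put
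\begin{equation}\label{eq:norm}
\varphi_k=\beta^{-|k|}T_k,\qquad \|\nu\|^2=\sum_k|\nu(\varphi_k)|^2
\end{equation}
for a complex measure $\nu$. For an image, $\|\nu\|^2=\sum_i\|\nu_i\|^2=\sum_k\|\nu(\varphi_k)\|_2^2$.

The estimator is given in Algorithm~\ref{alg}. Its first step is convex and does not use $K$. The second is not convex, but it treats each voxel separately, with $4K$ unknowns, and is void when $K=\infty$. Minimizers exist by weak compactness.

\begin{algorithm}[t]
\caption{Non-negative least squares for MRF}\label{alg}
\begin{algorithmic}[0]
\STATE \textbf{Given:} $Y$, $K$
\STATE $\hat\mu\in\argmin_{\mu'\in(\M_\infty)^N}\sum_l\|Y_l-P(\zeta_l)F\mu'(b_l)\|_2^2$
\FOR{$i=1:N$}
\STATE $\tilde\mu_i\in\argmin_{\mu'\in\M_K}\|\mu'-\hat\mu_i\|$
\ENDFOR
\STATE \textbf{Return:} $\tilde\mu$
\end{algorithmic}
\end{algorithm}

\section{Optimal Quantitative Imaging}\label{sec:main}

We first state the main theorem. We then give the results on excitation and sampling that lie behind it, and an extension to spatially sparse images.

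\subsection{The resolution limit}

Define the effective noise level and the rate
\begin{equation}
\eps=\sigma\sqrt{p/L},\qquad r_K(\eps)=\frac{\eps^{1/(2K-1)}}{\min\{K,\log(1/\eps)\}},
\end{equation}
with $r_\infty(\eps)=1/\log(1/\eps)$. In appendix~\ref{app:main} we prove the following.

\begin{Theorem}[Minimax optimality of MRF]\label{th:main}
Let $K\in\{1,2,\ldots,\infty\}$, $0<\eps\le1/e$ and $0<\eta\le1/2$.

(a) For every admissible acquisition with $ML$ samples, every estimator has risk ${\cal R}_K\ge c\,r_K(\eps)$.

(b) Suppose that
\begin{equation}\label{eq:length}
L\ \ge\ C\min\{C^K,1/\eps\}\,\Bigl(p\log\frac p\eta+\frac1\Delta\log\frac1\eta\Bigr).
\end{equation}
Then, with probability at least $1-\eta$, the flip angles and shifts in \eqref{eq:dyn} and \eqref{eq:epi} are such that Algorithm~\ref{alg} has risk ${\cal R}_K\le C\,r_K(\eps)$.
\end{Theorem}

Thus pure voxels are mapped with error of order $\sigma\sqrt{p/L}$. A bound on the number of tissues ceases to help once it exceeds about $\log(1/\eps)$. No pulse sequence changes either fact, and the random sequence reaches the limit without being tuned to $K$.

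\begin{Remark}
For fixed $K$ and $\eta$, condition \eqref{eq:length} asks for a scan time $L\Delta\gtrsim1+\Delta\,p\log p$. The first term is on the scale of the relaxation times, and the second is the time needed to visit all the shifts. The two costs add, whereas they multiply in a method that waits for relaxation before each segment of $k$-space. Also, since $1/\eps$ grows only like $\sqrt L$, the condition holds for all $K$ at once when $L$ is large.
\end{Remark}

\subsection{Persistence of random excitation}

For a complex measure $\nu$ on $\Theta$, let
\begin{equation}
Q_L(\nu)=\Bigl(\frac1L\sum_{l=1}^L|\nu(b_l)|^2\Bigr)^{1/2}
\end{equation}
be its root mean square signal. The departure of a non-negative $\mu$ from $K$ compartments is measured by
\begin{equation}
\tau_K(\mu)=\min_{\theta_1,\ldots,\theta_K\in\Theta}\int\prod_{j=1}^K|\theta-\theta_j|^2\,d\mu(\theta).
\end{equation}
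This vanishes for $K$ atoms, and is at most quadratic in the widths for $K$ narrow peaks. The next theorem is proved in appendix~\ref{app:exc}.

\begin{Theorem}[Persistence of Gaussian excitation]\label{th:exc}
Let $q\ge1$. The following statements hold together with probability at least $1-e^{-q}$.

(a) For all $\mu,\mu'\in\M_\infty$,
\begin{equation}\label{eq:holder}
\|\mu'-\mu\|\le C\Bigl(Q_L(\mu'-\mu)^2+\sqrt{q/(L\Delta)}\Bigr)^{\vartheta}.
\end{equation}

(b) If $K<\infty$ and $L\Delta\ge C^Kq$, then
\begin{align}
\|\nu\|&\le C^KQ_L(\nu)&&\mbox{for all complex $\nu$ supported on $2K$ points},\label{eq:atoms}\\
\|\mu'-\mu\|&\le C^K\bigl(Q_L(\mu'-\mu)+\tau_K(\mu)\bigr)&&\mbox{for all non-negative $\mu,\mu'$}.\label{eq:pos}
\end{align}
\end{Theorem}

Every $b\in\B$ satisfies $|\nu(b)|\le C\|\nu\|$, by Lemma~\ref{le:analytic} below. So for the difference $\nu$ of any two mixtures of $K$ tissues, \eqref{eq:atoms} gives
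\begin{equation}\label{eq:universal}
\sup_{b\in\B}|\nu(b)|\le C^KQ_L(\nu).
\end{equation}
In words, the average signal difference under one random sequence is comparable to the peak difference under the best sequence designed for that pair.

\begin{Remark}
Both hypotheses of \cite{DPVW} follow. Inequality \eqref{eq:atoms} gives stable identifiability. Taking $b=b_l$ in \eqref{eq:universal} shows that every chord $u=(\nu(b_l))_l$ has flatness $\|u\|_\infty/\|u\|_2\le C^KL^{-1/2}$, which is the best possible order in $L$.
\end{Remark}

\subsection{General strategies for subsampling $k$-space}\label{sec:sampling}

Let $A_1,\ldots,A_L$ be independent copies of a bounded random matrix $A$ with $N$ columns and $\Expect A^HA=I$, independent of the flip angles. Random EPI has $A=\sqrt p\,P(\zeta)F$. Let $\V$ be a family of subspaces of $\C^N$, such as $\{\C^N\}$ or the spans of $s$ wavelets. If all $L$ read outs were spent on one static image, the restricted isometry constant would be
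\begin{equation}
\delta_{\rm img}=\sup\Bigl\{\Bigl|\frac1L\sum_l\|A_lx\|_2^2-1\Bigr|:\ x\in V+V',\ V,V'\in\V,\ \|x\|_2=1\Bigr\}.
\end{equation}

The corresponding MRF model consists of the sequences $(\mu(b_l))_{l\le L}$ for which each $\mu_i$ is a complex measure supported on $K$ points, and all contrasts of $\mu$ lie in a common $V\in\V$. Its restricted isometry constant is
\begin{equation}
\delta_{\rm MRF}=\sup_X\Bigl|\frac{\sum_l\|A_lX_l\|_2^2}{\sum_l\|X_l\|_2^2}-1\Bigr|,
\end{equation}
where $X$ runs over the nonzero differences of two sequences in the model. We write $\Expect_q\delta=(\Expect\,\delta^q)^{1/q}$ for moments with respect to the sampling.

\begin{Theorem}[MRF and static imaging have comparable RIP]\label{th:transfer}
Fix flip angles for which \eqref{eq:atoms} holds. For every law of $A$ as above, every $\V$ and every $q\ge1$,
\begin{equation}
\Expect_q\,\delta_{\rm img}\ \le\ \Expect_q\,\delta_{\rm MRF}\ \le\ C^K\,\Expect_q\,\delta_{\rm img}.
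\end{equation}
\end{Theorem}

The proof is in appendix~\ref{app:sampling}. No logarithm is lost, so sharp RIP bounds for conventional MRI remain sharp for MRF with a fixed number of compartments. The theorem supplies the RIP needed by the iterated projection algorithm of \cite{DPVW}, with complex densities allowed.

\subsection{Including spatial structure}

The obstacle to spatial regularization noted in \cite{DPVW} is the nonlinear dependence of the response on the parameter maps. The response is linear in the measures, so we regularize those. For a unitary transform $\Psi$, let $(\Psi\mu)_j=\sum_i\Psi_{ji}\mu_i$, and put
\begin{equation}
S(\mu)=\sum_j\|(\Psi\mu)_j\|,\qquad t_s(\mu)=\min_{|I|\le s}\sum_{j\notin I}\|(\Psi\mu)_j\|.
\end{equation}
Given data $y_l$ and a noise bound $\eps_0$, consider the convex program
\begin{equation}\label{eq:program}
\min_{\mu'\ge0}S(\mu')\quad\mbox{subject to}\quad\frac1L\sum_l\|y_l-A_l\mu'(b_l)\|_2^2\le\eps_0^2 .
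\end{equation}

\begin{Theorem}[Convex recovery with spatial sparsity]\label{th:sparse}
Let $\V$ describe the vectors $x$ for which $\Psi x$ is $s$-sparse. Suppose that $q\ge1$, $L\Delta\ge C^Kq$ and $\Expect_q\delta_{\rm img}\le C^{-K}$. Then the following holds with probability at least $1-2e^{-q}$. For all data and every feasible non-negative image $\mu$, each minimizer $\hat\mu$ of \eqref{eq:program} satisfies
\begin{equation}
\|\hat\mu-\mu\|\le C^K\Bigl(\eps_0^2+\sum_i\tau_K(\mu_i)^2\Bigr)^{1/2}+\frac{t_s(\mu)}{\sqrt s}.
\end{equation}
\end{Theorem}

This is also proved in appendix~\ref{app:sampling}. Without noise, every $s$-sparse image with $K$ tissues per voxel is recovered exactly, however close the tissues are.

\section{Examples}\label{sec:examples}

To apply Theorems~\ref{th:transfer} and~\ref{th:sparse} one needs only a bound on $\delta_{\rm img}$. We give three.

\subsubsection*{Random EPI}

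Take $\V=\{\C^N\}$, and let $n_\zeta$ count the occurrences of the shift $\zeta$. The matrix $L^{-1}\sum_lA_l^HA_l$ is diagonal in the Fourier basis, so $\delta_{\rm img}=\max_\zeta|pn_\zeta/L-1|$. By Bernstein's inequality this exceeds $t$ with probability at most $2p\exp(-c\min\{t,t^2\}L/p)$. Hence
\begin{equation}\label{eq:epibound}
\Expect_q\delta_{\rm img}\le C(u+u^2),\qquad u^2=p(q+\log p)/L.
\end{equation}

\subsubsection*{Independent lines}

Suppose that each read out consists of $\sqrt N/p$ lines $k_y$, drawn independently and uniformly. This scheme performed well in \cite{DPVW}, where its RIP was left open. The same argument gives \eqref{eq:epibound} with $\log N$ in place of $\log p$.

\subsubsection*{Variable density sampling}

Let $\sqrt N$ be a power of two and let $\Psi$ be the bivariate Haar transform. Krahmer and Ward \cite{KW} show that the Fourier vector of centred frequency $(k_x,k_y)$ has inner product at most $C/\max\{1,|k_x|,|k_y|\}$ in modulus with every Haar vector. Draw $M$ frequencies per read out, independently, with probabilities proportional to the square of this bound, and rescale the rows so that $\Expect A^HA=I$. This is a bounded orthonormal system whose squared bound is $O(\log N)$.

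By \cite[Theorem 12.31]{FR}, $\delta_{\rm img}\le\delta$ with probability at least $1-N^{-\log^3N}$ if $ML\ge C\delta^{-2}s\log^5N$. Moreover $\delta_{\rm img}\le CN\log N$ always. So Theorem~\ref{th:sparse} applies with $q=\log N$ whenever
\begin{equation}
C^Ks\log^5N\le ML\le N,\qquad L\Delta\ge C^K\log N .
\end{equation}
If only $\ell$ pairs of adjacent voxels have different contents, then $t_s(\mu)=0$ for some $s\le C(1+\ell\log N)$. For large piecewise constant images, all the tissue distributions can therefore be recovered from fewer samples in total than there are voxels.

\section{Conclusions and open questions}\label{sec:conclusions}

Within the Bloch model, random excitation with random EPI is minimax optimal up to a constant, uniformly in the number of tissues per voxel. The excitation encodes the moments of each voxel about as stably as dissipation allows. For a fixed number of tissues, the subsampling problem is that of a single image.

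\subsection{Open Questions}

\subsubsection*{Constants}
We have not estimated the constants numerically, and those given by the proofs deteriorate quickly as $\Theta$ grows. For large $K$, a constant factor in the error also corresponds to a large factor in scan time. Our results are thus compatible with substantial practical gains from sequence optimization \cite{Zhao}. What is the best constant, and is the factor $C^K$ in \eqref{eq:length} needed?

\subsubsection*{Richer signal models}
We have neglected errors in the transmit field, diffusion, exchange between compartments and relaxation during the read out. The convex programs also require known coil phases. Does random excitation remain optimal when these effects are included?

\appendix

\section{Analyticity of Bloch responses}\label{app:analytic}

For every $\theta\in\C^3$, the matrix $\Lambda(\theta)$ is diagonal in one fixed orthonormal basis, with eigenvalues
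\begin{equation}
\lambda_1=-R_2+\ii\omega,\qquad\lambda_2=-R_2-\ii\omega,\qquad\lambda_3=-R_1 .
\end{equation}
These are affine coordinates on $\C^3$. By \eqref{eq:nyq} we can choose $r>0$ and closed axis-parallel rectangles $\Pi_j,\Pi_j'$ of height less than $2\pi/\Delta_0$ such that
\[
\lambda_j(\Theta)\subset\operatorname{int}\Pi_j,\qquad \Pi_j\subset\operatorname{int}\Pi_j',\qquad\Pi_j'\subset\{\operatorname{Re}\lambda\le-r\}.
\]
Let $\E$ be the product of three open ellipses with foci $\pm1$ and sum of semi-axes $\beta^2$. We fix $\beta>1$ so close to one that $\lambda_j(\E)\subset\Pi_j$ for each $j$. Then $\|e^{t\Lambda}\|\le e^{-rt}$ on $\E$.

\begin{Lemma}\label{le:analytic}
Every $b\in\B$ is holomorphic on $\E$, with $|b|\le C$. Every bounded holomorphic $f$ on $\E$ has an expansion $f=\sum_kc_k(f)\varphi_k$ on $\Theta$, and
\begin{equation}\label{eq:cheb}
|c_k(f)|\le8\beta^{-|k|}\sup_\E|f|,\qquad|\nu(f)|\le C\|\nu\|\sup_\E|f| .
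\end{equation}
\end{Lemma}

\begin{proof}
The solution of \eqref{eq:bloch} is entire in $\theta$. Since $\Omega$ is skew-Hermitian, on $\E$ we have $\frac12\frac d{dt}|\m|^2\le-r|\m|^2+|R_1||\m|$. Rotations preserve $|\m|$, so $|\m|\le\max\{1,|R_1|/r\}$. The Chebyshev coefficients of $f$ are at most $8\beta^{-2|k|}\sup_\E|f|$, by Bernstein's classical estimate in each variable. This gives the first bound in \eqref{eq:cheb}, and Cauchy--Schwarz gives the second.
\qquad\end{proof}

\section{Proof of Theorem~\ref{th:exc}}\label{app:exc}

Extend the flip angles to all $l\in\mathbb Z$. The recursion \eqref{eq:dyn} is a contraction on $\E$, so it has a unique bounded stationary solution $\m_l^\infty$, with responses $b_l^\infty$. Put
\begin{equation}
Q(\nu)^2=\Expect|\nu(b_0^\infty)|^2,\qquad M_n(\nu)=\max_{|k|\le n}|\nu(\theta^k)| .
\end{equation}
By Lemma~\ref{le:analytic}, $Q(\nu)\le C\|\nu\|$ and $M_n(\nu)\le C^{n+1}\|\nu\|$. We will bound the moments by $Q$, then the norm by the moments, and finally compare $Q$ with $Q_L$. For a polynomial $P$, $\|P\|_1$ denotes the sum of the moduli of its coefficients.

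We first describe the mean dynamics. Let
\[
\gamma=e^{-\kappa\Delta/2}\in[c,1],\qquad g=(1-\gamma)/\Delta\in[0,\kappa/2],\qquad a=e^{\lambda_3\Delta}.
\]
Put $\psi_\Delta(\lambda)=(e^{\lambda\Delta}-1)/\Delta$, and define functions $\xi,v,w$ of $\theta$ by
\begin{equation}\label{eq:coords}
\xi+\ii v=\psi_\Delta(\lambda_1),\qquad\xi-\ii v=\psi_\Delta(\lambda_2),\qquad w=\gamma\psi_\Delta(\lambda_3)-g .
\end{equation}
They are bounded by $C$ on $\E$. Since $\Expect R_x(\alpha)=\operatorname{diag}(1,\gamma,\gamma)$, the mean propagator $U=\Expect R_x(\alpha)e^{\Delta\Lambda}$ is block diagonal. Its longitudinal entry is $\gamma a=1+\Delta w$, and its transverse block is
\begin{equation}
B=I+\Delta G,\qquad G=\begin{pmatrix}\xi&-v\\ \gamma v&\gamma\xi-g\end{pmatrix}.
\end{equation}
The stationary mean is $\Expect\,\m_0^\infty=z_*\e_z$, where $z_*=\gamma(1-a)/(1-\gamma a)$. For $\lambda_3\in\Pi_3'$, both $|1-a|$ and $|1-\gamma a|$ lie between $1-e^{-r\Delta}\ge c\Delta$ and $C\Delta$. So $c\le|z_*|\le C$ there. Finally let
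\begin{equation}
W=e^{\lambda_1\Delta/2}z_*,\qquad f_j=(0,1)\,G^j\e_y,\qquad h_k=(1,\ii)\,G^k\e_y ,
\end{equation}
where $\e_y$ is regarded as a vector in the transverse plane.

The first lemma extracts the stimulated echoes from the response.

\begin{Lemma}\label{le:echo}
If $\|\nu\|=1$, then $|\nu(Wf_jw^mh_k)|\le C^{j+m+k+1}Q(\nu)^\vartheta$ for all $j,m,k\ge0$.
\end{Lemma}

\begin{proof}
Write $R_x(\alpha)=e^{\alpha J}$, where $J\e_x=0$, $J\e_y=\e_z$ and $J\e_z=-\e_y$. For $n_1,n_2,n_3\ge0$, take the times $t_3=-n_3$, $t_2=t_3-n_2$ and $t_1=t_2-n_1$, which may coincide. Differentiating in a flip angle inserts a factor $J$, and after the earliest derivative the state follows the homogeneous dynamics. By independence,
\[
\Expect\,\partial_{\alpha_{t_3}}\partial_{\alpha_{t_2}}\partial_{\alpha_{t_1}}\m_0^\infty=U^{n_3}JU^{n_2}JU^{n_1}J\,z_*\e_z .
\]
The same mean derivative of $\nu(b_0^\infty)$ is therefore
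\[
H(n_1,n_2,n_3)=\nu\Bigl(W\cdot(0,1)B^{n_1}\e_y\cdot(\gamma a)^{n_2}\cdot(1,\ii)B^{n_3}\e_y\Bigr).
\]
The triples $(n_1,n_2,n_3)$ correspond one to one to multi-indices $\mathbf k$ of order three in the variables $(\alpha_l)_{l\le0}$. By Gaussian integration by parts, the coefficient of $\nu(b_0^\infty)$ on the normalized Hermite polynomial of index $\mathbf k$ is $(\kappa\Delta)^{3/2}H/\sqrt{\mathbf k!}$. Bessel's inequality gives
\begin{equation}\label{eq:bessel}
Q(\nu)^2\ge\frac{(\kappa\Delta)^3}{6}\sum_{n_1,n_2,n_3\ge0}|H(n_1,n_2,n_3)|^2 .
\end{equation}

Choose a constant $s_0>0$ such that $\|G\|,|w|\le1/(8s_0)$ on $\E$, and consider
\[
\Phi(s_1,s_2,s_3)=\nu\Bigl(W\cdot(0,1)(I-s_1G)^{-1}\e_y\cdot(1-s_2w)^{-1}\cdot(1,\ii)(I-s_3G)^{-1}\e_y\Bigr).
\]
By \eqref{eq:cheb}, $\Phi$ is holomorphic and bounded by $C$ on the polydisc of radius $4s_0$. For real $s>0$,
\[
(I-sG)^{-1}=\sum_{n\ge0}\pi_s(n)B^n,\qquad\pi_s(n)=\frac{\Delta}{\Delta+s}\Bigl(\frac s{\Delta+s}\Bigr)^n,
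\]
and likewise $(1-sw)^{-1}=\sum_n\pi_s(n)(\gamma a)^n$. Since $\sum_n\pi_s(n)^2\le\Delta/s$, Cauchy--Schwarz and \eqref{eq:bessel} give
\[
|\Phi|\le\sqrt6\,(\kappa s_0)^{-3/2}Q(\nu)\qquad\mbox{on }[s_0,2s_0]^3 .
\]
Note that $\Delta$ has cancelled.

We now use the two-constants theorem \cite[\S4.3]{Ransford}. If a holomorphic function on $|s|<4s_0$ is bounded by one, and by $\epsilon\le1$ on $[s_0,2s_0]$, then it is bounded by $\epsilon^{\vartheta_0}$ on $|s|\le s_0/2$, for an absolute $\vartheta_0>0$. Applying this in each variable in turn gives $|\Phi|\le CQ(\nu)^{\vartheta_0^3}$ on the polydisc of radius $s_0/2$. The numbers $\nu(Wf_jw^mh_k)$ are the Taylor coefficients of $\Phi$, so Cauchy's estimate completes the proof.
\qquad\end{proof}

Next we show that these echoes span all polynomials, with controlled coefficients. The difficulty is that rotations about a single axis damp $m^x$ and $m^y$ differently, so $G$ is not a multiple of a rotation.

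\begin{Lemma}\label{le:algebra}
Let $\LL$ be the linear map on polynomials in $x,y$ given by $\LL(x^jy^k)=f_jh_k$. Every polynomial $u(\xi,v)$ of degree at most $n$ equals $\LL(P)$ for some $P$ with $\deg P\le n$ and $\|P\|_1\le C^{n+1}\|u\|_1$.
\end{Lemma}

\begin{proof}
Let $\chi$ be the characteristic polynomial of $G$. We have
\[
(y-x)(x+y-\tr G)=\chi(y)-\chi(x),\qquad(y-x)(xy-\det G)=x\chi(y)-y\chi(x).
\]
For each fixed $(\xi,v)$, the Cayley--Hamilton theorem shows that $\LL$ annihilates all multiples of $\chi(x)$ and $\chi(y)$. Hence, on multiples of $y-x$, it turns multiplication by $x+y$ and by $xy$ into multiplication by
\[
\tr G=(1+\gamma)\xi-g\qquad\mbox{and}\qquad\det G=\xi(\gamma\xi-g)+\gamma v^2 .
\]

Given a polynomial $u_0$ in $\xi$ and $v^2$, form $\tilde u_0(x,y)$ by the substitutions
\[
\xi\mapsto\tilde\xi=\frac{x+y+g}{1+\gamma},\qquad v^2\mapsto\frac{xy-\tilde\xi(\gamma\tilde\xi-g)}{\gamma}.
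\]
This does not increase the degree, and it multiplies the norm by at most $C^{\deg u_0}$. By the previous paragraph and direct calculation,
\begin{align*}
\LL\bigl((y-x)\tilde u_0\bigr)&=u_0\,(h_1-f_1h_0)=-v\,u_0,\\
\LL\bigl((y-x)^2\tilde u_0\bigr)&=u_0\,(h_2-2f_1h_1+f_2h_0)=-v\bigl((1-\gamma)\xi+g\bigr)u_0-2\ii\gamma v^2u_0 .
\end{align*}
The first identity proves the lemma for polynomials that are odd in $v$. The second then proves it for $v^2u_0$, and so for all multiples of $v$.

When $v=0$ the matrix $G$ is diagonal. Thus $\LL(y^k)-\ii(\gamma\xi-g)^k$ is a multiple of $v$, of degree at most $k$ and norm at most $C^k$. This proves the lemma for $(\gamma\xi-g)^k$, and hence for polynomials in $\xi$. Every $u$ is the sum of such a polynomial and a multiple of $v$.
\qquad\end{proof}

To return to the coordinates $\theta$, we need polynomial approximation that is uniform in $\Delta$.

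\begin{Lemma}\label{le:runge}
Let $f$ be holomorphic on $\operatorname{int}\Pi_j'$ with $|f|\le1$. For every $m\ge0$ there is a polynomial $P$ with $\deg P\le m$, $\|P\|_1\le C^{m+1}$ and $|f-P\circ\psi_\Delta|\le Ce^{-cm}$ on $\Pi_j$.
\end{Lemma}

\begin{proof}
Put $\psi_0(\lambda)=\lambda$. The maps $\psi_\Delta$, $\Delta\in[0,\Delta_0]$, are injective on $\Pi_j'$ and continuous in $\Delta$. By compactness it suffices to treat $\Delta$ near a given $\Delta_*$. Choose rectangles $\Pi_j\subset\Pi^{(1)}\subset\Pi^{(2)}\subset\Pi_j'$, each in the interior of the next. For $\Delta$ near $\Delta_*$, continuity and Rouch\'e's theorem give
\[
\psi_\Delta(\Pi_j)\subset\psi_{\Delta_*}(\Pi^{(1)}),\qquad\psi_{\Delta_*}(\Pi^{(2)})\subset\psi_\Delta(\operatorname{int}\Pi_j').
\]
So $f\circ\psi_\Delta^{-1}$ is holomorphic and bounded by one on a fixed neighbourhood of the fixed closed Jordan domain $\psi_{\Delta_*}(\Pi^{(1)})$. The Bernstein--Walsh theorem \cite[\S6.3]{Ransford} gives a polynomial of degree at most $m$ with error $Ce^{-cm}$ on that domain, with constants depending only on the domain and the neighbourhood. This polynomial is bounded by $C$ on a fixed disc, so $\|P\|_1\le C^{m+1}$.
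\qquad\end{proof}

Together these lemmas give the central estimate.

\begin{Lemma}\label{le:moments}
For every complex measure $\nu$ and every $n\ge0$,
\begin{equation}\label{eq:moments}
M_n(\nu)\le C^{n+1}Q(\nu)^\vartheta\|\nu\|^{1-\vartheta}.
\end{equation}
\end{Lemma}

\begin{proof}
Take $\|\nu\|=1$. It suffices to bound $\nu(u)$ for a monomial $u$ of degree at most $n$ in $\lambda_1,\lambda_2,\lambda_3$. The function $u/W$ is a product of three functions, the $j$th holomorphic in $\lambda_j$ and bounded by $C^{n+1}$ on $\Pi_j'$. Apply Lemma~\ref{le:runge} to each, and make the affine change of variables \eqref{eq:coords}. For every $m$ we obtain a polynomial $P(\xi,v,w)$ with
\[
\deg P\le3m,\qquad\|P\|_1\le C^{n+m+1},\qquad\sup_\E|u-WP|\le C^{n+1}e^{-cm}.
\]
Lemmas~\ref{le:echo} and~\ref{le:algebra} bound $\nu(WP)$, and \eqref{eq:cheb} bounds the remainder. Hence
\[
|\nu(u)|\le C^{n+1}\bigl(C^mQ(\nu)^\vartheta+e^{-cm}\bigr).
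\]
If $Q(\nu)\ge1$, take $m=0$, and if $Q(\nu)=0$, let $m\to\infty$. Otherwise let $m$ be the largest integer with $C^m\le Q(\nu)^{-\vartheta/2}$. This gives \eqref{eq:moments} with a smaller $\vartheta$.
\qquad\end{proof}

We now bound general test functions by moments. For smooth $f$, let
\[
[f]_n=\max_{j\le n}\,\sup_\Theta\frac{\|D^jf\|}{j!},
\]
where $\|D^jf\|$ is the norm of the $j$th derivative as a multilinear form.

\begin{Lemma}\label{le:kergin}
If $\nu$ is a complex measure supported on $2K$ points, then
\begin{equation}\label{eq:kergin1}
|\nu(f)|\le C^K[f]_{2K-1}M_{2K}(\nu).
\end{equation}
If $\nu=\mu'-\mu$ with $\mu,\mu'$ non-negative, then
\begin{equation}\label{eq:kergin2}
|\nu(f)|\le C^K[f]_{2K}\bigl(M_{2K}(\nu)+\tau_K(\mu)\bigr).
\end{equation}
\end{Lemma}

\begin{proof}
We use Micchelli's formula for Kergin interpolation \cite{Kergin,Micchelli}. Given nodes $x_0,\ldots,x_{2K-1}\in\Theta$, possibly repeated, let
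\[
P(\theta)=\sum_{j=0}^{2K-1}\int_{\Sigma_j}D^jf\Bigl(x_0+\sum_{i=1}^jt_i(x_i-x_0)\Bigr)[\theta-x_0,\ldots,\theta-x_{j-1}]\,dt,
\]
where $\Sigma_j$ is the standard simplex, of volume $1/j!$. The formula states that $f(\theta)-P(\theta)$ is the next term of this sum, with $x_{2K}=\theta$. Consequently
\[
\deg P<2K,\qquad\|P\|_1\le C^K[f]_{2K-1},\qquad|f(\theta)-P(\theta)|\le[f]_{2K}\prod_{j<2K}|\theta-x_j| .
\]

For \eqref{eq:kergin1}, choose nodes that include the support of $\nu$, so that $\nu(f)=\nu(P)$. For \eqref{eq:kergin2}, use twice each of the points $\theta_j$ that attain $\tau_K(\mu)$, and put $u=\prod_j|\theta-\theta_j|^2$. By positivity,
\[
|\nu(f-P)|\le[f]_{2K}\bigl(\mu'(u)+\mu(u)\bigr)=[f]_{2K}\bigl(\nu(u)+2\tau_K(\mu)\bigr).
\]
Since $u$ is a polynomial of degree $2K$ with $\|u\|_1\le C^K$, the claim follows.
\qquad\end{proof}

The last lemma shows that a single realization behaves like the average.

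\begin{Lemma}\label{le:conc}
For $q\ge1$, with probability at least $1-e^{-q}$, every complex $\nu$ satisfies
\begin{equation}\label{eq:conc}
|Q_L(\nu)^2-Q(\nu)^2|\le C\sqrt{q/(L\Delta)}\ \|\nu\|^2 .
\end{equation}
\end{Lemma}

\begin{proof}
We may assume $L\Delta\ge1$, since the left side is always at most $C\|\nu\|^2$. Let $\mathbf c(f)=(c_k(f))_k\in\ell^2$, and put
\[
\hat\Gamma=\frac1L\sum_l\mathbf c(b_l)\mathbf c(b_l)^H,\qquad\Gamma=\Expect\,\mathbf c(b_0^\infty)\mathbf c(b_0^\infty)^H .
\]
It suffices to bound the Hilbert--Schmidt norm of $\hat\Gamma-\Gamma$. On $\E$, the contraction property gives
\[
|b_l-b_l^\infty|\le Ce^{-r\Delta l},\qquad|\partial_{\alpha_j}b_l|\le Ce^{-r\Delta(l-j)}\quad(j\le l),
\]
and the derivative vanishes for $j>l$. By \eqref{eq:cheb} the same bounds hold for the coefficient vectors. Summing over $l$,
\[
\|\Expect\hat\Gamma-\Gamma\|_{HS}\le\frac C{L\Delta},\qquad\kappa\Delta\sum_{j=1}^L\|\partial_{\alpha_j}\hat\Gamma\|_{HS}^2\le\frac{C\kappa\Delta L}{(L\Delta)^2}\le\frac C{L\Delta}.
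\]
The Gaussian Poincar\'e inequality, applied to each entry, gives $\Expect\|\hat\Gamma-\Expect\hat\Gamma\|_{HS}^2\le C/(L\Delta)$. Also, $\|\hat\Gamma-\Expect\hat\Gamma\|_{HS}$ is a $C/\sqrt{L\Delta}$-Lipschitz function of the standardized flip angles. Gaussian concentration \cite[Theorem 5.6]{BLM} completes the proof.
\qquad\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exc}]
We work on the event of Lemma~\ref{le:conc}.

(a) Let $\nu=\mu'-\mu$, so that $|\nu(T_k)|\le2$ and $\|\nu\|\le C$. Split the sum \eqref{eq:norm} at $|k|=n$. Using $\|T_k\|_1\le3^{|k|}$ and Lemma~\ref{le:moments}, we get
\[
\|\nu\|\le C^{n+1}Q(\nu)^\vartheta+C\beta^{-n/2}.
\]
Optimizing over $n$, as in the proof of that lemma, gives $\|\nu\|\le CQ(\nu)^{2\vartheta}$ with a smaller $\vartheta$. Now apply \eqref{eq:conc}.

(b) On the polyellipse with sum of semi-axes $\sqrt\beta$ we have $|T_k|\le\beta^{|k|/2}$. Cauchy's estimates therefore give $[\varphi_k]_{2K}\le C^K\beta^{-|k|/2}$. Let $\tau=0$ in the setting of \eqref{eq:atoms}. In the setting of \eqref{eq:pos}, let $\nu=\mu'-\mu$ and $\tau=\tau_K(\mu)$. Apply Lemma~\ref{le:kergin} to each $\varphi_k$, sum the squares, and use Lemma~\ref{le:moments}:
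\[
\|\nu\|\le C^K\bigl(M_{2K}(\nu)+\tau\bigr)\le C^K\bigl(Q(\nu)^\vartheta\|\nu\|^{1-\vartheta}+\tau\bigr).
\]
One of the two terms on the right is at least $\|\nu\|/2$. In either case $\|\nu\|\le C_0^K(Q(\nu)+\tau)$ for a constant $C_0$. By \eqref{eq:conc},
\[
Q(\nu)\le Q_L(\nu)+C\bigl(q/(L\Delta)\bigr)^{1/4}\|\nu\| .
\]
If $L\Delta\ge C^Kq$ with $C$ large enough, the last term is at most $\|\nu\|/(2C_0^K)$ and can be absorbed.
\qquad\end{proof}

\section{Proofs of Theorems~\ref{th:transfer} and~\ref{th:sparse}}\label{app:sampling}

The flip angles are fixed in this appendix. Put $Z_l=A_l^HA_l-I$. For an $N\times N$ matrix $Z$ define the seminorm
\[
\tn{Z}=\sup\{|x^HZy|:\ x,y\in V+V',\ V,V'\in\V,\ \|x\|_2,\|y\|_2\le1\},
\]
so that $\delta_{\rm img}=\tn{L^{-1}\sum_lZ_l}$. For an image $\nu$ let $x_k=\nu(\varphi_k)$, and note that $\|x_k\|_2\le\|\nu\|$. Expanding the responses by Lemma~\ref{le:analytic} gives
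\begin{equation}\label{eq:expand}
\frac1L\sum_l\|A_l\nu(b_l)\|_2^2-\sum_iQ_L(\nu_i)^2=\sum_{j,k}x_j^HZ^{jk}x_k,
\end{equation}
where $Z^{jk}=L^{-1}\sum_l\overline{c_j(b_l)}\,c_k(b_l)Z_l$. The next lemma is an application of the contraction principle \cite{LT}.

\begin{Lemma}\label{le:contract}
The random variable $D=\sum_{j,k}\tn{Z^{jk}}$ satisfies $\Expect_qD\le C\,\Expect_q\delta_{\rm img}$ for all $q\ge1$. In particular $D\le C\,\Expect_q\delta_{\rm img}$ with probability at least $1-e^{-q}$.
\end{Lemma}

\begin{proof}
The function $t\mapsto\Expect_q\tn{L^{-1}\sum_lt_lZ_l}$ is convex on $[0,1]^L$, so it is largest at a vertex. The $Z_l$ are independent and centred, so the sum at a vertex is a conditional expectation of the full sum. By Jensen's inequality the maximum is $\Expect_q\delta_{\rm img}$. Splitting complex weights into four non-negative parts and using \eqref{eq:cheb}, we obtain
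\[
\Expect_q\tn{Z^{jk}}\le C\beta^{-|j|-|k|}\,\Expect_q\delta_{\rm img}.
\]
Sum over $j,k$ by Minkowski's inequality. The last statement is Markov's inequality.
\qquad\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:transfer}]
A difference of two model sequences is $X_l=\nu(b_l)$, where each $\nu_i$ is supported on $2K$ points and all the $x_k$ lie in one $V+V'$. The modulus of \eqref{eq:expand} is then at most $D\|\nu\|^2$. By \eqref{eq:atoms}, $\|\nu\|^2\le C^KL^{-1}\sum_l\|X_l\|_2^2$. So $\delta_{\rm MRF}\le C^KD$, and Lemma~\ref{le:contract} gives the upper bound.

For the lower bound fix $\theta$, and take $\nu_i=x_i\delta_\theta$ with $x\in V+V'$. This shows that $\delta_{\rm MRF}\ge\tn{\sum_lt_lZ_l}$, where $t_l=|b_l(\theta)|^2/\sum_{l'}|b_{l'}(\theta)|^2$. The denominator is nonzero by \eqref{eq:atoms}. Cyclic shifts of the weights do not change the law of the sum, and their average is the constant weight $1/L$. Minkowski's inequality gives $\Expect_q\delta_{\rm img}\le\Expect_q\delta_{\rm MRF}$.
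\qquad\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sparse}]
Minimizers exist, since $S$ is weakly continuous and controls the masses. Let $C_0^K$ be the constant in \eqref{eq:pos}. By Theorem~\ref{th:exc} and Lemma~\ref{le:contract}, with probability at least $1-2e^{-q}$ that inequality holds and $D\le C_0^{-2K}/72$.

Put $\nu=\hat\mu-\mu$, and let $I$ attain $t_s=t_s(\mu)$. From $S(\hat\mu)\le S(\mu)$ and the triangle inequality,
\[
\sum_{j\notin I}\|(\Psi\nu)_j\|\le\sum_{j\in I}\|(\Psi\nu)_j\|+2t_s .
\]
As $\Psi$ preserves the norm of an image, $S(\nu)\le2\sqrt s\,\|\nu\|+2t_s$.

By sorting the entries of $\Psi x_k$ into blocks of size $s$, we can write $x_k$ as a sum of vectors from the subspaces in $\V$ whose norms add up to at most
\[
\|x_k\|_2+\frac{\|\Psi x_k\|_1}{\sqrt s}\le\|\nu\|+\frac{S(\nu)}{\sqrt s}\le3\|\nu\|+\frac{2t_s}{\sqrt s}.
\]
The modulus of \eqref{eq:expand} is therefore at most $D(18\|\nu\|^2+8t_s^2/s)$. Since $\mu$ and $\hat\mu$ are both feasible, the first term of \eqref{eq:expand} is at most $4\eps_0^2$. Squaring \eqref{eq:pos} and summing over the voxels gives
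\[
\|\nu\|^2\le2C_0^{2K}\Bigl(4\eps_0^2+\sum_i\tau_K(\mu_i)^2\Bigr)+\frac12\|\nu\|^2+\frac{2t_s^2}{9s},
\]
and the theorem follows.
\qquad\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

It remains to pass from the norm to the distance $d$, with the sharp dependence on $K$.

\begin{Lemma}\label{le:distance}
Let $\mu,\mu'\in\M_\infty$ and $\nu=\mu'-\mu$. For every integer $n\ge1$,
\begin{equation}\label{eq:dist1}
d(\mu,\mu')\le C/n+C^n\|\nu\| .
\end{equation}
If $\mu,\mu'\in\M_K$ with $K<\infty$, then for every $t\in(0,1]$,
\begin{equation}\label{eq:dist2}
d(\mu,\mu')\le\frac CK\bigl(t+C^Kt^{2-2K}\|\nu\|\bigr).
\end{equation}
\end{Lemma}

\begin{proof}
Let $|f|\le1$ and $\mathrm{Lip}(f)\le1$. By Jackson's theorem, $f$ is within $C/n$ of a polynomial $P$ of degree at most $n$ in each variable. The Chebyshev coefficients of $P$ are bounded by $C$, so $|\nu(P)|\le C^n\|\nu\|$. This proves \eqref{eq:dist1}.

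For \eqref{eq:dist2}, extend $f$ to $\R^3$ with the same bounds. Fix a real Schwartz function of integral one whose Fourier transform is supported in the unit ball. Let $f_h$ be the convolution of $f$ with its dilate to the scale $h=t/K$. Then $|f-f_h|\le Ch$ and $|f_h|,|\nabla f_h|\le C$. Bernstein's inequality for band-limited functions gives $\|D^jf_h\|\le Ch^{1-j}$ for $j\ge1$. Since $K^j/j!\le e^K$,
\[
[f_h]_{2K-1}\le\frac{Ce^K}{K}\,t^{2-2K}.
\]
Now apply \eqref{eq:kergin1} to $f_h$, and recall that $M_{2K}(\nu)\le C^K\|\nu\|$.
\qquad\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
Let $n=\min\{K,\lceil\log(1/\eps)\rceil\}$ and $h\in(0,1]$. Place the weight $2^{2-2n}\binom{2n-1}{j}$ at the point $(jh/(2n),0,0)$, for $0\le j\le2n-1$. The even and the odd $j$ give two probability measures $\mu^+,\mu^-\in\M_K$. Their supports are $h/(2n)$ apart, so $d(\mu^+,\mu^-)\ge h/(2n)$.

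For $b\in\B$, the quantity $\mu^+(b)-\mu^-(b)$ is $\pm2^{2-2n}$ times a finite difference of order $2n-1$. By Lemma~\ref{le:analytic} and Cauchy's estimate, there is a constant $C_2\ge1$ such that
\[
|\mu^+(b)-\mu^-(b)|\le\Bigl(\frac h{2n}\Bigr)^{2n-1}(2n-1)!\,C_2^{2n-1}\le(C_2h)^{2n-1}.
\]
Take $h=\eps^{1/(2n-1)}/C_2$, so that this is at most $\eps$. If $n<K$ then $\eps^{1/(2n-1)}\ge1/e$. Thus in all cases $d(\mu^+,\mu^-)\ge c\,r_K(\eps)$.

We conclude by Assouad's method \cite{Tsybakov}. Give each voxel the content $\mu^+$ or $\mu^-$, independently and with equal probabilities. Conditionally on the past, changing one voxel moves the mean of a sample by at most $\eps/\sqrt N$, whatever the acquisition. By the chain rule, the two laws of the data have Kullback--Leibler divergence at most
\[
\frac{ML\,\eps^2}{N\sigma^2}=1 .
\]
By Pinsker's inequality their total variation distance is at most $2^{-1/2}$. The Bayes risk at each voxel is therefore at least $\frac12(1-2^{-1/2})\,d(\mu^+,\mu^-)$.
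\qquad\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
Take $A_l=\sqrt p\,P(\zeta_l)F$, $\V=\{\C^N\}$ and $q=\log(2/\eta)$. Let $C_1\ge e$ be a large constant, specified below, and put $T=\min\{C_1^K,1/\eps\}$. Take the constant in \eqref{eq:length} large enough in terms of $C_1$. By Theorem~\ref{th:exc}, Lemma~\ref{le:contract} and \eqref{eq:epibound}, with probability at least $1-\eta$ the conclusions of Theorem~\ref{th:exc} hold and
\begin{equation}\label{eq:design}
D\le T^{-1/2},\qquad L\Delta\ge Tq .
\end{equation}
Fix such flip angles and shifts. Expectations are now over the noise.

Let $\mu\in(\M_K)^N$ and $\nu=\hat\mu-\mu$. Comparing the least squares objective at $\hat\mu$ and at $\mu$ gives
\[
\frac1L\sum_l\|A_l\nu(b_l)\|_2^2\le2\operatorname{Re}\sum_k\langle\Xi_k,\nu(\varphi_k)\rangle,\qquad\Xi_k=\frac{\sqrt p}{L}\sum_l\overline{c_k(b_l)}\,A_l^Hn_l .
\]
Put $\|\Xi\|^2=\sum_k\|\Xi_k\|_2^2$. Since $\tr A_l^HA_l=N$ and $\sum_k|c_k(b_l)|^2\le C$, we have $\Expect\|\Xi\|^2\le CN\sigma^2p/L=CN\eps^2$. By \eqref{eq:expand},
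\begin{equation}\label{eq:basic}
\sum_iQ_L(\nu_i)^2\le2\|\Xi\|\,\|\nu\|+D\|\nu\|^2 .
\end{equation}
Because $\mu_i\in\M_K$, the second step of the algorithm gives $\|\tilde\mu_i-\mu_i\|\le2\|\nu_i\|$.

\emph{Case 1: $C_1^K\le1/\eps$.} Here $T=C_1^K$ and $K\le\log(1/\eps)$. For $C_1$ large, \eqref{eq:design} allows us to use \eqref{eq:pos}, with $\tau_K(\mu_i)=0$, and to absorb the last term of \eqref{eq:basic}. This gives $\|\nu\|\le C^K\|\Xi\|$, and so $\Expect\,N^{-1}\sum_i\|\nu_i\|\le C^K\eps$. Averaging \eqref{eq:dist2}, we get
\[
{\cal R}_K\le\frac CK\bigl(t+C_3^K\,t^{2-2K}\eps\bigr),\qquad0<t\le1,
\]
with a constant $C_3\ge1$ that does not depend on $C_1$. Require $C_1\ge C_3$, and take $t=(C_3^K\eps)^{1/(2K-1)}\le1$. The two terms are then equal, and $t\le C_3\,\eps^{1/(2K-1)}$. Hence ${\cal R}_K\le C\,r_K(\eps)$.

\emph{Case 2: $C_1^K>1/\eps$.} Here $T=1/\eps$. Also $\eps^{1/(2K-1)}\ge1/C_1$, so $r_K(\eps)\ge c/\log(1/\eps)$. The mass constraint gives $\|\nu\|^2\le CN$, and so by \eqref{eq:design} and \eqref{eq:basic},
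\[
\Expect\,\frac1N\sum_iQ_L(\nu_i)^2\le C\sqrt\eps .
\]
By \eqref{eq:holder} and Jensen's inequality, $\Expect\,N^{-1}\sum_i\|\nu_i\|\le C\eps^{\vartheta/2}$. Averaging \eqref{eq:dist1} gives ${\cal R}_K\le C/n+C^n\eps^{\vartheta/2}$. Taking $n=\lceil c\log(1/\eps)\rceil$ with $c$ small enough, we obtain ${\cal R}_K\le C/\log(1/\eps)\le C\,r_K(\eps)$.
\qquad\end{proof}

\end{document}
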